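\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\DL}{\Delta_L}
\newcommand{\DS}{\Delta_S}
\newcommand{\barr}{\bar{r}}
\newcommand{\bars}{\bar{s}}
\newcommand{\barmu}{\bar{\mu}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\title{Low-Rank-Plus-Sparse Estimation under Arbitrary Noise:\\ A Short Proof and the Sharp Sparsity Threshold}
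\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chai and Fan proved a deterministic error bound for the incoherent-constrained least-square estimator of a low-rank-plus-sparse matrix. Their proof rests on a separation lemma, which they derive from five auxiliary lemmas involving a case analysis and a linear program. We replace this development with one orthogonal projection and the Cauchy--Schwarz inequality. The complete proof takes about a page and gives the same bound with the same constant. It also raises the admissible sparsity from order $p/(\mu r^3)$ to order $p/(\mu r)$, which is optimal, and determines the rank dependence in the separation lemma. One hypothesis, a bound on the rank in terms of the restricted strong convexity parameters, is used but not stated in the original paper. We state it and show that the theorem is false without a condition of this kind.
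\end{abstract}

\section{Introduction}

Sums of a low-rank matrix and a sparse matrix are a standard model in robust PCA, multitask regression and covariance estimation \citep{candes2011,chandra2011,agarwal2012}. In many of these problems the noise is dependent across entries. An example is the matrix of transition counts along one trajectory of a Markov chain. For such problems, \citet{chai2024} studied least squares under hard constraints on rank, incoherence and sparsity. Their main theorem bounds the estimation error for every realization of the noise $W$. In matrix denoising with rank $r$ and sparsity $s$, the squared error is at most a constant times $r\|W\|^2+s\|W\|_{\max}^2$.

The difficulty is that least squares only controls the sum of the low-rank error $\DL$ and the sparse error $\DS$, and these might cancel. Although $\DL$ is a difference of two incoherent matrices, it need not be incoherent itself. Chai and Fan exclude cancellation by showing that any two $\mu$-incoherent $p\times p$ matrices of rank $r$ satisfy
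\begin{equation}\label{eq:old}
\|P-Q\|_{\max}^2\le \frac{\tilde c\,\mu r^3}{p}\,\|P-Q\|_F^2 .
\end{equation}
They compare the two singular value decompositions, first for equal singular values through a five-case geometric argument, and then in general by solving a linear program. We know of no other proof of their theorem in the literature, and the recent work of \citet{chen2026} still relies on \eqref{eq:old} with the factor $r^3$. This raises a question: \emph{can cancellation be excluded without comparing the two decompositions at all?}

It can. Let $A$ project onto the orthogonal complement of the \emph{column} space of $P$, and let $B$ project onto the orthogonal complement of the \emph{row} space of $Q$. Then $AP=0$ and $QB=0$, so
\begin{equation}\label{eq:idea}
A(P-Q)B=0 .
\end{equation}
By incoherence, $A$ and $B$ nearly preserve the length of a sparse vector, and hence $S\mapsto ASB$ nearly preserves the norm of a sparse matrix. Thus a single projection annihilates $\DL$ and almost fixes $\DS$, and the two errors are almost orthogonal. The singular values of $P$ and $Q$ never enter. Projections of this form are familiar from the tangent space analysis of \citet{candes2009} and \citet{chandra2011}. The point here is to take the two subspaces from different matrices.

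This observation has three consequences. First, it gives a short, self-contained proof of the main theorem of \citet{chai2024}, under a weaker sparsity assumption. Second, it replaces $\tilde c\mu r^3/p$ in \eqref{eq:old} by $2\mu r/p$, which settles the dependence on $r$ that they left open, and it locates the exact sparsity threshold for recovery. Third, it extends to row-wise and column-wise sparsity, another direction they proposed, where a constant fraction of the entries may be nonzero. We also correct an omission in the hypotheses of the original theorem; see Remark~\ref{rem:compare}.

\subsection{Notation}
The spectral, Frobenius and nuclear norms of a matrix $M$ are $\|M\|$, $\|M\|_F$ and $\|M\|_*$. We write $\|M\|_{\max}$ for the largest absolute entry, $\|M\|_1$ for the sum of the absolute entries, $\|M\|_0$ for the number of nonzero entries, and $\|M\|_{2,\infty}$ for the largest Euclidean norm of a row. The inner product is $\langle M,N\rangle=\operatorname{Tr}(MN^\top)$, and $\fX^*$ is the adjoint of a linear map $\fX$. For a vector $z$, $\|z\|$ is its Euclidean norm. The standard basis vectors are $e_i$.

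\subsection{Outline}
Section~\ref{sec:main} states the model, the theorem, the separation lemma and their optimality. Section~\ref{sec:conclusion} concludes. Related work and all proofs follow in the supplementary material. The proof of the main theorem consists of Appendices~\ref{sec:proof-main} and~\ref{sec:proof-lemma} alone.

\section{Low-rank-plus-sparse matrix estimation}\label{sec:main}

We observe
\begin{equation}\label{eq:model}
Y=\fX(L^\star+S^\star)+W ,
\end{equation}
where $L^\star,S^\star\in\RR^{p\times p}$ are unknown, $\fX$ is a known linear map into a Euclidean space whose norm is also written $\|\cdot\|_F$, and $W$ is arbitrary. Fix upper bounds $\barmu,\barr,\bars$ on the incoherence, rank and sparsity. For a given $\lambda>0$, put
\[
\Phi(\Delta)=\inf_{L+S=\Delta}\big(\|L\|_*+\lambda\|S\|_1\big).
\]
The map $\fX$ is assumed to satisfy the restricted strong convexity (RSC) condition of \citet{agarwal2012}.

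\begin{assumption}[RSC]\label{asp:rsc}
There are $\kappa>0$ and $\tau\ge0$ such that, for all $\Delta\in\RR^{p\times p}$,
\[
\tfrac12\|\fX(\Delta)\|_F^2\ge\tfrac{\kappa}{2}\|\Delta\|_F^2-\tau\Phi^2(\Delta).
\]
\end{assumption}

\begin{assumption}\label{asp:par}
The RSC parameters obey $\kappa\ge16\tau(\barr+\lambda^2\bars)$.
\end{assumption}

Both assumptions hold with $\tau=0$ in matrix denoising, where $\kappa=1$, and in multitask regression with a design $X$ of full column rank, where $\kappa=\sigma_{\min}^2(X)$.

\begin{definition}\label{def:inc}
The set $\calO_{p,r}^{\mu}$ consists of the matrices $U$ with $p$ rows and at most $r$ columns such that $U^\top U=I$ and $\|U\|_{2,\infty}^2\le\mu r/p$. A matrix $U\Sigma V^\top$ with $U,V\in\calO_{p,r}^\mu$ is called $(\mu,r)$-incoherent.\footnote{Allowing fewer than $r$ columns gives the inclusion $\calO_{p,r}^{\mu}\subset\calO_{p,\barr}^{\barmu}$ for $\mu\le\barmu$ and $r\le\barr$. Chai and Fan use this inclusion, and it makes the ground truth feasible in \eqref{eq:est}. If exactly $\barr$ columns are required in \eqref{eq:est}, Theorem~\ref{thm:main} still covers every minimizer as long as the ground truth is feasible.}
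\end{definition}

\begin{assumption}\label{asp:LS}
The matrix $L^\star$ is $(\barmu,\barr)$-incoherent, and $\|S^\star\|_0\le\bars\le p/(16\barmu\barr)$.
\end{assumption}

The estimator of Chai and Fan solves
\begin{equation}\label{eq:est}
\min_{L,S}\ \tfrac12\|Y-\fX(L+S)\|_F^2
\quad\text{s.t.}\quad L=U\Sigma V^\top,\quad U,V\in\calO_{p,\barr}^{\barmu},\quad \|S\|_0\le\bars .
\end{equation}

\subsection{Results on the estimation error}

\begin{theorem}\label{thm:main}
Let $(\hL,\hS)$ be a solution of \eqref{eq:est}, or any feasible pair whose objective value is at most that of $(L^\star,S^\star)$. Put $\DL=\hL-L^\star$ and $\DS=\hS-S^\star$. If Assumptions~\ref{asp:rsc}, \ref{asp:par} and~\ref{asp:LS} hold, then for every $W$,
\begin{equation}\label{eq:bound}
\|\DL\|_F^2+\|\DS\|_F^2\le\frac{128}{\kappa^2}\Big(\barr\|\fX^*(W)\|^2+\bars\|\fX^*(W)\|_{\max}^2\Big).
\end{equation}
\end{theorem}

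\begin{remark}\label{rem:compare}
The conclusion is that of Theorem~2.5 in \citet{chai2024}. The hypotheses differ in two places.
\begin{enumerate}
\item They assume $\bars\le p/(c\barmu\barr^3)$ for a constant $c$, which their proof takes to be $8\tilde c$ with $\tilde c=256$. Assumption~\ref{asp:LS} is weaker in both the constant and the power of $\barr$.
\item Their stated condition on the RSC parameters is $\kappa\ge32\tau\bars\max(1,\lambda^2)$. It implies Assumption~\ref{asp:par} if $\tau=0$, as in all their applications, or if $\barr\le\bars\max(1,\lambda^2)$. Their proof also absorbs a term $4\tau\barr\|\DL\|_F^2$ into $\frac{\kappa}{8}\|\DL\|_F^2$, so the condition it actually uses is $\kappa\ge32\tau\max(\barr,\lambda^2\bars)$. This always implies Assumption~\ref{asp:par}.
\end{enumerate}
Theorem~\ref{thm:main} therefore covers every case that the original proof covers. Under the stated RSC condition alone the bound can fail, as Proposition~\ref{prop:rsc} shows.
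\end{remark}

The theorem follows from the next lemma, which bounds the angle between the two errors directly.

\begin{lemma}[Separation]\label{lem:sep}
Let $P,Q\in\RR^{p\times p}$ be $(\mu,r)$-incoherent, and put $\alpha=\mu r/p$. If $\|S\|_0\le k\le1/\alpha$, then
\begin{equation}\label{eq:sep}
\langle P-Q,S\rangle^2\le\big\{1-(1-k\alpha)^2\big\}\,\|P-Q\|_F^2\,\|S\|_F^2 .
\end{equation}
In particular,
\begin{equation}\label{eq:max}
\|P-Q\|_{\max}^2\le\frac{2\mu r}{p}\,\|P-Q\|_F^2 .
\end{equation}
\end{lemma}

\subsection{Optimality of the assumptions}

The following two propositions are not needed for Theorem~\ref{thm:main}. The first shows that \eqref{eq:max} is tight up to the factor $2$, and that the sparsity threshold is exactly $p/(2\barmu\barr)$.

\begin{proposition}\label{prop:sharp}\leavevmode
\begin{enumerate}
\item Let $\tau=0$, and relax the upper bound on $\bars$ in Assumption~\ref{asp:LS} to $\bars<p/(2\barmu\barr)$. Then \eqref{eq:bound} holds with $128$ replaced by $8/(1-\theta)^2$, where
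\begin{equation}\label{eq:theta}
\theta=\big\{1-(1-2\bars\barmu\barr/p)^2\big\}^{1/2}<1 .
\end{equation}
\item Suppose that $\barmu\ge1$ and that $p/(\barmu\barr)$ is an integer. There are $(\barmu,\barr)$-incoherent matrices $P\ne Q$ of rank $\barr$ with $\|P-Q\|_{\max}^2=(\barmu\barr/p)\|P-Q\|_F^2$. If $\bars\ge p/(2\barmu\barr)$, then $P+S_1=Q+S_2$ for some $S_1,S_2$ with at most $\bars$ nonzero entries each. In that case no estimator can always recover the two components, even without noise.
\end{enumerate}
\end{proposition}

The second shows that Assumption~\ref{asp:par} must involve the rank.

\begin{proposition}\label{prop:rsc}
Let $\lambda=1$ and $\barmu=2$, and let $p$ be a multiple of $2\barr$. There are a map $\fX$ satisfying Assumption~\ref{asp:rsc} with $\kappa=4\tau\barr=1$, and $(\barmu,\barr)$-incoherent matrices $L_1\ne L_2$ of rank $\barr$, such that $\fX(L_1)=\fX(L_2)$.
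\end{proposition}

For example, take $\barr=8$ and $\bars=1$. Then $\kappa\ge32\tau\bars\max(1,\lambda^2)$, and $\bars\le p/(c\barmu\barr^3)$ holds for any given $c$ once $p$ is large. With $(L^\star,S^\star)=(L_1,0)$ and $W=0$, the pair $(L_2,0)$ solves \eqref{eq:est}. Its error is positive, while the right side of \eqref{eq:bound} is zero.

\section{Conclusion}\label{sec:conclusion}

The separation of low-rank and sparse errors comes down to the identity \eqref{eq:idea}. Combined with the usual basic inequality for least squares, it proves the error bound of Chai and Fan with the optimal order of sparsity. Theorem~\ref{thm:main} can be substituted for their theorem in its applications to Markov transition matrices, multitask regression and covariance matrices. Like the original, it is a statement about the estimator, and it gives no guarantee that an algorithm solves \eqref{eq:est} efficiently.

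\newpage
\appendix
\begin{center}
{\LARGE Supplementary Material}
\end{center}

Appendix~\ref{sec:related} reviews earlier work. Appendix~\ref{sec:proofs} proves the theorem and the two propositions, and Appendix~\ref{sec:proof-lemma} proves the separation lemma. Appendix~\ref{sec:ext} gives two extensions.

\section{Related work}\label{sec:related}

\begin{itemize}
\item Deterministic error bounds: The RSC framework for this problem is due to \citet{agarwal2012}. Their bound has an additional term that does not vanish with the noise. The estimator \eqref{eq:est}, the bound \eqref{eq:bound} and the plan of controlling the cross term by a separation lemma are due to \citet{chai2024}. Appendix~\ref{sec:proof-main} follows their reduction in condensed form. Our simplification lies in Appendix~\ref{sec:proof-lemma}, which replaces both the proof of their separation lemma and the passage from it to the cross term. \citet{chen2026} apply their lemma to transfer learning.

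\item Tangent spaces: If $U$ and $V$ are the singular vectors of one matrix, then $M\mapsto(I-UU^\top)M(I-VV^\top)$ projects onto the complement of the tangent space at that matrix. \citet{candes2009} showed that the tangential part of $e_ie_j^\top$ has squared norm at most $2\mu r/p$, which is the case $k=1$ of our computation. \citet{chandra2011} and \citet{hsu2011} showed that the tangent space at an incoherent matrix is transverse to suitably sparse supports. In this language, \eqref{eq:idea} says that $P-Q$ lies exactly in the tangent space formed from the columns of $P$ and the rows of $Q$. We claim no novelty for this elementary identity, only for its use here. Our estimate for sparse vectors is an uncertainty principle in the style of \citet{donoho1989}. The example in Proposition~\ref{prop:sharp} is a variant of the single-column obstruction in \citet[Section~3.1]{chandra2011}.

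\item Other treatments of the cross term: Analyses of nonconvex robust PCA control the low-rank error on a sparse set through factorizations with bounded rows; see \citet{yi2016} and \citet[Lemma~26]{ge2017}. \citet{tanner2020} bound the correlation between a sparse matrix and a single incoherent matrix. They pass to differences through a subadditivity argument (Lemma~B.1 of the arXiv version), according to which $P-Q$ would be $(\mu,2r)$-incoherent. That shortcut is not available. In Appendix~\ref{sec:proof-sharp}, the difference $P-Q$ has left singular vector $e_1$, although $\mu r/p$ can be arbitrarily small.
\end{itemize}

\section{Main Proofs in Section~\ref{sec:main}}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

\begin{proof}
Write $\Delta=\DL+\DS$ and $G=\fX^*(W)$, and set
\[
E=\big(\|\DL\|_F^2+\|\DS\|_F^2\big)^{1/2},\qquad N=\barr\|G\|^2+\bars\|G\|_{\max}^2 .
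\]
Since $\operatorname{rank}(\DL)\le2\barr$ and $\|\DS\|_0\le2\bars$, the Cauchy--Schwarz inequality gives, for all $a,b\ge0$,
\begin{equation}\label{eq:cs}
a\|\DL\|_*+b\|\DS\|_1\le a\sqrt{2\barr}\,\|\DL\|_F+b\sqrt{2\bars}\,\|\DS\|_F\le\sqrt{2(\barr a^2+\bars b^2)}\;E .
\end{equation}
We bound $\|\fX(\Delta)\|_F^2$ from both sides.

\emph{Upper bound.} By hypothesis, $\|W-\fX(\Delta)\|_F^2\le\|W\|_F^2$. Expanding the square and then using duality of norms and \eqref{eq:cs}, we get
\begin{equation}\label{eq:upper}
\|\fX(\Delta)\|_F^2\le2\langle G,\Delta\rangle\le2\big(\|G\|\,\|\DL\|_*+\|G\|_{\max}\|\DS\|_1\big)\le\sqrt{8N}\,E .
\end{equation}

\emph{Lower bound.} Apply Lemma~\ref{lem:sep} with $P=\hL$, $Q=L^\star$, $S=\DS$ and $k=2\bars$. With $\theta$ as in \eqref{eq:theta}, it gives $|\langle\DL,\DS\rangle|\le\theta\|\DL\|_F\|\DS\|_F\le\theta E^2/2$. Hence $\|\Delta\|_F^2\ge(1-\theta)E^2$. Also, \eqref{eq:cs} with $(a,b)=(1,\lambda)$ gives $\Phi^2(\Delta)\le2(\barr+\lambda^2\bars)E^2$. By Assumption~\ref{asp:rsc},
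\begin{equation}\label{eq:lower}
\|\fX(\Delta)\|_F^2\ge\big\{(1-\theta)\kappa-4\tau(\barr+\lambda^2\bars)\big\}E^2 .
\end{equation}

Assumption~\ref{asp:LS} gives $\theta^2\le4\bars\barmu\barr/p\le1/4$. By Assumption~\ref{asp:par}, the factor in braces is therefore at least $\kappa/2-\kappa/4=\kappa/4$. Comparing \eqref{eq:upper} with \eqref{eq:lower} yields $\kappa E^2/4\le\sqrt{8N}\,E$, and so $E^2\le128N/\kappa^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{sec:proof-sharp}

\begin{proof}
The derivation of \eqref{eq:upper} and \eqref{eq:lower} needs no restriction on $\bars$ beyond $2\bars\barmu\barr/p\le1$. For $\tau=0$ they give $(1-\theta)\kappa E^2\le\sqrt{8N}\,E$, which proves the first part.

For the second part, put $m=p/(\barmu\barr)$. Choose $\barr$ disjoint subsets of $\{1,\dots,p\}$ of size $m$, the first containing $1$. Let $U=[u_1,\dots,u_{\barr}]$ have their normalized indicator vectors as columns. Then $U$ and $U'=(I-2e_1e_1^\top)U$ both belong to $\calO_{p,\barr}^{\barmu}$. For $P=UU^\top$ and $Q=U'U^\top$,
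\[
P-Q=\frac{2}{\sqrt m}\,e_1u_1^\top .
\]
This matrix has exactly $m$ nonzero entries, all equal, so $\|P-Q\|_{\max}^2=\|P-Q\|_F^2/m$. If $2\bars\ge m$, split these entries into two groups of size at most $\bars$ to write $P-Q=S_2-S_1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rsc}}

\begin{proof}
Partition $\{1,\dots,p\}$ into $2\barr$ sets of equal size, with normalized indicator vectors $u_1,\dots,u_{2\barr}$. The matrices $L_1=\sum_{i\le\barr}u_iu_i^\top$ and $L_2=\sum_{i>\barr}u_iu_i^\top$ are $(2,\barr)$-incoherent. Their difference $H=L_1-L_2$ satisfies $\|H\|_F^2=2\barr$ and $\|H\|_{\max}\le\|H\|=1$. Hence $|\langle H,L+S\rangle|\le\|L\|_*+\|S\|_1$ for all $L$ and $S$, that is, $|\langle H,\Delta\rangle|\le\Phi(\Delta)$ for all $\Delta$.

Let $\fX$ be the orthogonal projection of $\RR^{p\times p}$ onto the orthogonal complement of $H$. Then $\fX(L_1)=\fX(L_2)$, and
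\[
\frac12\|\fX(\Delta)\|_F^2=\frac12\|\Delta\|_F^2-\frac{\langle H,\Delta\rangle^2}{4\barr}\ge\frac12\|\Delta\|_F^2-\frac{\Phi^2(\Delta)}{4\barr}.\qedhere
\]
\end{proof}

\section{Key Separation Lemma}\label{sec:proof-lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Let $U\in\calO_{p,r}^\mu$ be the left factor of $P$, and let $V\in\calO_{p,r}^\mu$ be the right factor of $Q$. Put $A=I-UU^\top$ and $B=I-VV^\top$. The map $M\mapsto AMB$ is an orthogonal projection on $\RR^{p\times p}$. It annihilates $P-Q$, because $AP=0$ and $QB=0$. By the Cauchy--Schwarz inequality and Pythagoras' theorem,
\begin{equation}\label{eq:proj}
\langle P-Q,S\rangle^2=\langle P-Q,\,S-ASB\rangle^2\le\|P-Q\|_F^2\,\big(\|S\|_F^2-\|ASB\|_F^2\big).
\end{equation}

Let $z$ be a vector with at most $k$ nonzero entries. The rows of $U$ have norm at most $\sqrt\alpha$, so
\begin{equation}\label{eq:vec}
\|U^\top z\|\le\sqrt{\alpha}\,\|z\|_1\le\sqrt{k\alpha}\,\|z\| .
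\end{equation}
Thus $\|Az\|^2\ge(1-k\alpha)\|z\|^2$, and the same holds for $B$. Every column of $S$ is such a vector. So is every row of $AS$, since $S$, and hence $AS$, has at most $k$ nonzero columns. Therefore
\[
\|ASB\|_F^2\ge(1-k\alpha)\|AS\|_F^2\ge(1-k\alpha)^2\|S\|_F^2 .
\]
Substituting this in \eqref{eq:proj} proves \eqref{eq:sep}. For \eqref{eq:max}, which is trivial when $\alpha>1$, take $S=e_ie_j^\top$ and $k=1$.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Row-wise and column-wise sparsity}

The obstruction in Proposition~\ref{prop:sharp} is concentrated in one row. Once such patterns are excluded, the sparse part may have of order $p^2/(\barmu\barr)$ nonzero entries.

\begin{corollary}
Let $d\le p/(16\barmu\barr)$. Suppose that $S^\star$ has at most $d$ nonzero entries in each row and each column, and add the same constraint on $S$ to \eqref{eq:est}. Then Theorem~\ref{thm:main} holds without the requirement $\bars\le p/(16\barmu\barr)$.
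\end{corollary}

\begin{proof}
Use the notation of Appendix~\ref{sec:proof-lemma} with $P=\hL$, $Q=L^\star$, $S=\DS$ and $\alpha=\barmu\barr/p$. Each row and each column of $S$ has at most $2d$ nonzero entries. The two terms of $S-ASB=UU^\top S+ASVV^\top$ are orthogonal. Applying \eqref{eq:vec} to the columns of $S$, and its analogue for $V$ to the rows, we get
\[
\|S-ASB\|_F^2\le\|U^\top S\|_F^2+\|SV\|_F^2\le4d\alpha\|S\|_F^2\le\tfrac14\|S\|_F^2 .
\]
By \eqref{eq:proj}, $|\langle\DL,\DS\rangle|\le\frac12\|\DL\|_F\|\DS\|_F$. The proof in Appendix~\ref{sec:proof-main} now applies with $\theta=1/2$.
\end{proof}

\subsection{Rectangular matrices}

For $p\times q$ matrices, require $U\in\calO_{p,r}^\mu$ and $V\in\calO_{q,r}^\mu$. The proofs use the dimension only through a common bound $\alpha$ on $\|U\|_{2,\infty}^2$ and $\|V\|_{2,\infty}^2$. Lemma~\ref{lem:sep} and Theorem~\ref{thm:main} therefore hold with $p$ replaced by $\min(p,q)$ in $\alpha$, in \eqref{eq:max} and in Assumption~\ref{asp:LS}.

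The minimum, which also appears in \citet{chen2026}, cannot be replaced by the maximum written in Appendix~F of \citet{chai2024}. Indeed, let $p\ge q$, let $P$ be the all-ones matrix, and let $Q$ be $P$ with its first row negated. Both are $(1,1)$-incoherent, and $\|P-Q\|_{\max}^2/\|P-Q\|_F^2=1/q$.

\end{document}
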